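\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}

\title{Almost Envy-Free and Almost Proportional Latin Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A complete allocation under the Latin square constraint gives each of $n$ agents each of $n$ items exactly once over $n$ rounds, with a perfect matching of agents to items in every round. The goods are the item--round pairs. We prove that, for every $n$ and all nonnegative additive valuations, some complete allocation is envy-free up to $O(\log^2 n)$ goods, and some (possibly different) complete allocation is proportional up to a constant number of goods. Both can be found in expected polynomial time. Neither bound can be lowered to one good for any $n\ge3$. We also show that deciding whether a complete allocation can be envy-free, proportional, or equitable up to one good is strongly NP-complete, even for identical valuations. This answers a question of Kawase, Roy, and Sanpui.
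\end{abstract}

\section{Introduction}

Indivisible goods cannot always be divided fairly, but they can be divided almost fairly: without constraints, there is always an allocation in which any envy disappears when one good is removed~\cite{LMMS}. A basic question about any constraint is how much of this guarantee survives it.

We study this question for the \emph{Latin square allocation} (LSA) problem of Kawase, Roy, and Sanpui~\cite{KRS}. There are $n$ agents, $n$ items, and $n$ rounds. The items are matched to the agents in each round, and every agent must receive every item once. Job rotations and school timetables have this form. A schedule is a Latin square whose rows, columns, and symbols are the items, rounds, and agents. Equivalently, it is a decomposition of $K_{n,n}$ into one perfect matching per agent.

Such rotations are adopted for the sake of fairness. However, when agents care about the round in which they receive an item, a Latin square can be very unfair, and the results of~\cite{KRS} on envy-freeness and proportionality are all negative. The usual algorithms do not apply, because a partial Latin square need not have a completion. Randomly permuting the rows and columns of a Latin square keeps each agent's envy within $O(\sqrt{n\log n})$ times her largest value. We know of no better guarantee in the literature. In this paper we obtain a polylogarithmic bound for envy and a constant bound for proportionality.

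\subsection{Related Work}

Kawase et al.~\cite{KRS} gave approximation and parameterized algorithms for welfare maximization. They proved that the existence of envy-free, proportional, or equitable complete allocations is NP-hard to decide, also in the ``up to any good'' versions, and left the ``up to one good'' versions open. Their model was inspired by multi-layered cake cutting~\cite{HIS}. Other models of repeated allocation~\cite{CN,ILNN} let an agent receive an item many times. Adams and Segal-Halevi~\cite{AS} use Latin squares to seek fairness after every round, with values that do not depend on the round.

For additive valuations, envy-freeness up to one good is achievable under cardinality constraints~\cite{BB}. For a general matroid constraint it is known when the valuations are identical~\cite{BLRT}; see~\cite{CS} for progress on other valuations. Our bundles are common bases of two matroids, and these results do not cover them. The LSA problem can also be described by a conflict graph~\cite{HH,MS}, but its degree is $2n-2$, whereas guarantees for general conflict graphs need the degree to be below the number of agents. Hogan, Scott, and Tsarev~\cite{HST} find a single perfect matching of $K_{n,n}$ that represents $k$ edge colours with total error $O(k^2)$. We need an entire decomposition, judged by $n$ valuations.

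Discrepancy methods produce bundles that all agents regard as nearly equal. Even without constraints, the optimal error for that task is $\Theta(\sqrt n)$ goods~\cite{MSu,MM}. We therefore use another idea, which is to round a fractional allocation in which agents with different valuations strictly prefer their own shares. Such envy margins were used by Gagushin, Mertzanidis, and Psomas~\cite{GMP} and by Garg, Narayan, and Shen~\cite{GNS} for unconstrained instances with dissimilar or random valuations. Here we make no assumption of dissimilarity, and the rounding must produce a Latin square. We also borrow the separate treatment of an agent's best goods from~\cite{MSu}, and the use of a starting square with many $2\times2$ subsquares from Chetwynd and H\"aggkvist~\cite{CH}.

\subsection{Our Results}

Throughout, valuations are nonnegative and additive, and they may differ between agents.

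In Section~\ref{sec:ef}, we show that a complete allocation that is envy-free up to $O(\log^2n)$ goods always exists (Theorem~\ref{thm:ef}). We first construct a fractional allocation whose envy margin grows roughly as the squared distance between two valuations. We then round it to a Latin square so that the error in their comparison grows only linearly with that distance.

In Section~\ref{sec:prop}, we show that a complete allocation that is proportional up to $k$ goods always exists, where $k$ is an absolute constant (Theorem~\ref{thm:prop}). This is optimal apart from the value of $k$, which must be at least two. Both theorems come with randomized polynomial-time algorithms. They produce different allocations, and our constants are large.

In Section~\ref{sec:np}, we prove that the three ``up to one good'' existence problems left open in~\cite{KRS} are strongly NP-complete, even for identical valuations (Theorem~\ref{thm:np}).

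\section{Preliminaries}

\subsection{Model}

Let $N=M=R=[n]$ be the sets of agents, items (rows), and rounds (columns), where $n\ge2$. The goods are the \emph{cells} of $\Omega=M\times R$. A \emph{matching} is a set of cells in distinct rows and distinct columns, and a \emph{bundle} is a matching of size $n$. A \emph{partial allocation} gives the agents disjoint matchings $A_1,\dots,A_n$. It is \emph{complete} if they are all bundles. For $w\colon\Omega\to\mathbb R$, write $w(X)=\sum_{e\in X}w(e)$. Agent $i$ has a valuation $v_i\colon\Omega\to\mathbb R_{\ge0}$, which is rational in algorithmic statements. An allocation $A$ is
\begin{itemize}
\item \emph{EF$k$} if, for all $i,j$, some $X\subseteq A_j$ with $|X|\le k$ satisfies $v_i(A_i)\ge v_i(A_j\setminus X)$;
\item \emph{PROP$k$} if, for all $i$, some $X\subseteq\Omega\setminus A_i$ with $|X|\le k$ satisfies $v_i(A_i\cup X)\ge v_i(\Omega)/n$;
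\item \emph{EQ1} if $v_i(A_i)\ge v_j(A_j)-\max_{e\in A_j}v_j(e)$ for all $i,j$.
\end{itemize}

\begin{example}\label{ex}
Let $n\ge3$. Every agent values $(r,c)$ at $1$ if exactly one of $r=1$ and $c=1$ holds, and at $0$ otherwise. In a complete allocation, the owner of $(1,1)$ gets $0$ and everyone else gets $2$. The proportional share is $2-2/n>1$. Thus no complete allocation is EF1, PROP1, or EQ1.
\end{example}

Put $L=\ln n$. The letters $C,C_0,C_1,\dots,c_0$ denote positive absolute constants, and $C$ may change between occurrences. Outside Section~\ref{sec:np}, we assume from now on that $n$ is sufficiently large. This loses nothing, since every complete allocation is EF$n$ and PROP$n^2$. Define
\[
\ip wz=\frac1n\sum_{e\in\Omega}w(e)z(e),\qquad \|w\|=\sqrt{\ip ww},\qquad \nu(w)=\sqrt L\,\|w\|+L\|w\|_\infty .
\]
Let $Z$ be the space of functions whose row and column sums all vanish, and let $P$ be the orthogonal projection onto $Z$. It subtracts the row and column means and adds the overall mean. Hence $\|Pw\|_\infty\le4\|w\|_\infty$, and every bundle $B$ satisfies
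\begin{equation}\label{eq:centre}
w(B)=\ip w\one+(Pw)(B).
\end{equation}

We use the following known results.

\begin{lemma}[{\cite{Ryser}; see \cite[Section 3.2]{KRS}}]\label{lem:extend}
A partial allocation contained in $p$ rows and $q$ columns, where $p+q\le n$, can be extended to a complete allocation in polynomial time.
\end{lemma}

\begin{lemma}[Gram--Schmidt walk \cite{BDGL}]\label{lem:gs}
Given vectors $q_1,\dots,q_m$ of Euclidean norm at most $1$ and $\xi\in[-1,1]^m$, one can sample $\xi'\in\{-1,1\}^m$ in polynomial time so that $Y=\sum_t(\xi'_t-\xi_t)q_t$ satisfies $\E e^{x\cdot Y}\le e^{20\,x\cdot x}$ for every vector $x$.
\end{lemma}

\begin{lemma}[\cite{BB}]\label{lem:bb}
Suppose that $s$ agents have nonnegative additive valuations over goods divided into categories of size $s$. An EF1 allocation giving each agent one good from each category can be found in polynomial time.
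\end{lemma}

\subsection{Switches and Flows}

A \emph{switch} is a quadruple $\omega=(r,r',c,c')$ with $r\ne r'$ and $c\ne c'$. Let
\[
Dw(\omega)=w(r,c)+w(r',c')-w(r,c')-w(r',c),
\]
and note that $Dw=DPw$. If agent $j$ holds $(r,c),(r',c')$ and agent $j'$ holds the other two cells, they can exchange these pairs without violating feasibility. A \emph{batch} for the arc $\sigma=(j,j')$ is a set of $m_\sigma$ such switches with pairwise disjoint rows and columns, where $n/300\le m_\sigma\le n/4$. We also write $\sigma$ for the batch.

Take a complete allocation and a directed graph on the agents with a batch for every arc, such that all the switches are cell-disjoint. Give each switch a sign $\xi_\omega$, where $-1$ means that the exchange is made. This defines a complete allocation $A(\xi)$. For a family $(x_\sigma)$ indexed by arcs, let $\dv_jx_\sigma$ be its sum over the arcs leaving $j$ minus its sum over the arcs entering $j$. The value $w(A_j(\xi))$ is affine in $\xi$, and we extend it to fractional signs:
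\begin{equation}\label{eq:affine}
w(A_j(\xi))=w(A_j(0))+\dv_j\Big(\frac12\sum_{\omega\in\sigma}\xi_\omega Dw(\omega)\Big).
\end{equation}
Here $A_j(0)$ is the average of the bundles $A_j(\one)$ and $A_j(-\one)$. Define
\[
\kappa_\sigma=\frac{(n-1)^2}{2nm_\sigma}\in[1,150],\qquad [w,z]_\sigma=\frac{\kappa_\sigma}2\sum_{\omega\in\sigma}Dw(\omega)Dz(\omega).
\]
Setting $\xi_\omega=\kappa_\sigma Dz(\omega)$ on $\sigma=(j,j')$ thus moves the $w$-value $[w,z]_\sigma$ from $j'$ to $j$.

A \emph{random relabelling} applies independent uniform permutations to the rows and columns of an allocation and its switches, while functions on $\Omega$ stay fixed. ``With high probability'' (w.h.p.) means with probability $1-O(n^{-20})$.

\begin{lemma}\label{lem:sample}
Fix a function $F$ on switches and $s\le n/4$ switches with pairwise disjoint rows and columns. Their images $\omega_1,\dots,\omega_s$ under a random relabelling satisfy w.h.p.
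\[
\Big|\sum_tF(\omega_t)-s\,\E F\Big|\le C\Big(\sqrt{Ls\,\E F^2}+L\|F\|_\infty\Big),
\]
where $\E$ averages over all switches. In particular, for fixed $w$, fixed $z\in Z$, and the images $B$ and $\sigma$ of a fixed bundle and batch, w.h.p.
\begin{equation}\label{eq:sample}
|w(B)-\ip w\one|\le C_1\nu(w),\quad
\Big|\sum_{\omega\in\sigma}Dw(\omega)\Big|\le C_1\nu(w),\quad
\big|[w,z]_\sigma-\ip wz\big|\le C_1\|z\|_\infty\nu(w).
\end{equation}
\end{lemma}
\begin{proof}
Say that two switches \emph{meet} if they share a row or column. Let $Q_t$ be the set of switches meeting none of $\omega_1,\dots,\omega_t$, and let $\bar F_t$ be the mean of $F$ on $Q_t$. Then $Y_t=\sum_{u\le t}F(\omega_u)+(s-t)\bar F_t$ is the Doob martingale of the sum. Each $\omega\in Q_{t-1}$ meets the same fraction $p\le16/n$ of $Q_{t-1}$. Let $F^*(\omega)$ be the mean of $F$ over those switches. Since $\bar F_{t-1}=pF^*(\omega_t)+(1-p)\bar F_t$,
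\[
Y_t-Y_{t-1}=F(\omega_t)-\bar F_{t-1}+\frac{(s-t)p}{1-p}\big(\bar F_{t-1}-F^*(\omega_t)\big).
\]
The fraction is at most $8$, so the increment is $O(\|F\|_\infty)$. Meeting is a symmetric and regular relation. By Jensen's inequality, the conditional variance is therefore at most a constant times the mean of $F^2$ on $Q_{t-1}$. That mean is at most $20\,\E F^2$, as $Q_{t-1}$ contains at least $1/20$ of all switches. Freedman's inequality~\cite{Freedman} gives the first claim.

A matching with at most $n/4$ cells consists of the first cells of some switches that do not meet. So the claim applies to it with $F(\omega)=w(r,c)$ and $\E F^2=\|w\|^2/n$. Splitting $B$ into five such matchings gives the first bound in~\eqref{eq:sample}. For the other two, take $F=Dw$ and $F=Dw\,Dz$, and use
\[
\E Dw=0,\qquad \E[Dw\,Dz]=\frac{4n}{(n-1)^2}\ip wz,\qquad \E(Dw)^2=\frac{4n}{(n-1)^2}\|Pw\|^2 .
\]
To see the middle identity, choose $r,r',c,c'$ independently. Each of the four terms of $Dw$ contributes $\ip wz/n$, and $Dz=0$ when $r=r'$ or $c=c'$. The last identity is the case $z=Pw$.
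\end{proof}

\begin{lemma}\label{lem:flow}
For every sufficiently large $p$, one can construct in polynomial time a $4$-regular graph on $[p]$ with the following properties under any orientation.
\begin{enumerate}
\item[(a)] For every $b\in\mathbb R^p$ with sum zero, there are numbers $x_\sigma$ with $\dv_jx_\sigma=b_j$ and $|x_\sigma|\le4\|b\|_\infty$.
\item[(b)] There are numbers $\gamma_{\sigma l}$ with $\dv_j\gamma_{\sigma l}=\one_{j=l}-1/p$ for all $j,l$, and $\sum_l|\gamma_{\sigma l}|\le C\ln p$ for all $\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Alon~\cite{Alon} constructs $4$-regular graphs of every large order whose nontrivial eigenvalues have absolute value at most $7/2$. At least $|S|/4$ edges then leave every set $S$ of at most $p/2$ vertices. Thus (a) follows from the max-flow min-cut theorem.

For (b), let $T$ be the adjacency matrix divided by $4$, let $J$ have all entries $1/p$, and let $\Gamma=\frac14\sum_{t\ge0}(T^t-J)$. Then $4(I-T)\Gamma=I-J$. Each row of $T^t-J$ has $\ell_1$-norm at most $\min\{2,\sqrt p\,(7/8)^t\}$, so each row of $\Gamma$ has $\ell_1$-norm $O(\ln p)$. Set $\gamma_{\sigma l}=\Gamma_{jl}-\Gamma_{j'l}$ for $\sigma=(j,j')$.
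\end{proof}

\section{Envy-Freeness up to $O(\log^2n)$ Goods}\label{sec:ef}

We first let every agent choose a perturbation of the uniform fractional allocation from a common menu. We then round these perturbations to a Latin square, and finally compare the margin with the rounding error.

\subsection{A Fractional Allocation with a Margin}

The menu is the convex set
\[
\mathcal G=\Big\{g\in Z:\ \sum_{e\in\Omega}\cosh g(e)\le2n^2\Big\}.
\]
Every $g\in\mathcal G$ has $\|g\|_\infty\le\ln(4n^2)\le4L$. This is the reason for using $\cosh$: in a Euclidean ball, an agent who values few cells would choose very large entries.

\begin{lemma}\label{lem:menu}
For each $i$, suppose that $v_i\colon\Omega\to[0,\tau_i]$ and $Pv_i\ne0$. Let $g_i$ maximize $\ip{v_i}g$ over $\mathcal G$, and put $f_i=\sinh g_i$ and $\mu_i=\|f_i\|_\infty$. Then $Pf_i=\lambda_iPv_i$ for some $\lambda_i>0$, and $1\le\mu_i\le2\lambda_i\tau_i$. Moreover, for all $i,j$,
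\begin{equation}\label{eq:margin}
S_{ij}:=\ip{f_i}{g_i-g_j}\ \ge\ \frac1{4n}\sum_{e\in\Omega}\frac{(f_i(e)-f_j(e))^2}{\max\{\mu_i,|f_j(e)|\}} .
\end{equation}
\end{lemma}
\begin{proof}
The objective is nonzero on $Z$, and $0$ is an interior point of $\mathcal G$ in $Z$. Hence $\sum_e\cosh g_i(e)=2n^2$, and the Lagrange condition is $Pf_i=\lambda_iPv_i$ with $\lambda_i>0$. Some cell has $\cosh g_i\ge2$, so $\mu_i\ge1$.

Write $f_i(r,c)=\lambda_iv_i(r,c)+a_r+b_c$. Any two rows $r,r'$ of $g_i$ have the same sum, so $f_i(r,c)\le f_i(r',c)$ for some $c$. This gives $a_r-a_{r'}\le\lambda_i\tau_i$. Consequently, the entries of $f_i$ in any column lie in an interval of length $2\lambda_i\tau_i$. This interval contains $0$, because the column of $g_i$ sums to zero. Thus $\mu_i\le2\lambda_i\tau_i$.

For real $s,t$, the substitution $y=\sinh x$ gives
\[
\cosh t-\cosh s-(t-s)\sinh s=\int_s^t(\sinh x-\sinh s)\,dx\ge\frac{(\sinh t-\sinh s)^2}{2\max\{\cosh s,\cosh t\}} .
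\]
Take $s=g_i(e)$ and $t=g_j(e)$, and sum over $e$. The left-hand sides sum to $nS_{ij}$. Since $\cosh x\le1+|\sinh x|$, the denominator is at most $4\max\{\mu_i,|f_j(e)|\}$.
\end{proof}

\subsection{Rounding to a Latin Square}

Agents with similar valuations have almost no margin, so concentration alone is not enough. The next lemma also makes one prescribed function per bundle far more accurate than random rounding would. In return, all bundles are shifted by a common function $y$, which cancels whenever two bundles are compared.

\begin{lemma}\label{lem:round}
There are constants $c_0\le1/4$ and $C_0$ with the following property. Let $z_1,\dots,z_n\in Z$ have sum zero and $\|z_j\|_\infty\le c_0$. Let $t_1,\dots,t_n$ be functions on $\Omega$, and let $W$ be a set of at most $2n^2$ functions on $\Omega$. Then there are a complete allocation $A$ and $y\in Z$ with $\|y\|_\infty\le1/4$ such that the errors $\Delta_j(w)=w(A_j)-\ip w{\one+z_j+y}$ satisfy
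\[
|\Delta_j(w)|\le C_0\nu(w)\quad(j\in N,\ w\in W),\qquad |\Delta_j(t_j)|\le C_0L^2\|t_j\|_\infty\quad(j\in N).
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:centre}, $\Delta_j(w)=\Delta_j(Pw)$. We may therefore assume that $t_j\in Z$, at the cost of a factor $4$. Add the $t_j$ to $W$. Call $j$ \emph{active} if $\|t_j\|>C_2L^{3/2}\|t_j\|_\infty$, where $C_2\ge1$ is chosen below. Put $u_j=t_j/\|t_j\|$ for active $j$, and $u_j=0$ otherwise. Then $\|u_j\|_\infty\le1/(C_2L^{3/2})$ and $\nu(u_j)\le2\sqrt L$.

\emph{Step 1: the starting square.}
Take the graph of Lemma~\ref{lem:flow} on $N$. Let $m=\lfloor n/100\rfloor$ and $b=\lfloor n/4\rfloor$, and divide a $2b\times2b$ corner of $\Omega$ into $2\times2$ blocks. For each arc $(j,j')$, greedily fill $m$ empty blocks with a Latin square on $\{j,j'\}$, avoiding rows and columns that already contain $j$ or $j'$. At least $(b-8m)^2-2nm>0$ blocks are available at each step. Complete the allocation by Lemma~\ref{lem:extend}. Every arc now has a batch, with a common value $\kappa$ of $\kappa_\sigma$.

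Apply Lemma~\ref{lem:flow}(a) to $(z_j(e))_{j\in N}$ for each cell $e$, and project the resulting functions by $P$. This gives $\phi_\sigma\in Z$ with $\dv_j\phi_\sigma=z_j$ and $\|\phi_\sigma\|_\infty\le16c_0$. Now relabel the square randomly. With probability $1-o(1)$, the bounds~\eqref{eq:sample} hold for all $w\in W$, all bundles $A_j(\pm\one)$, all arcs $\sigma$, and all $z\in\{\phi_\sigma,Pw,u_1,\dots,u_n\}$. Fix such an outcome. By scaling, the bounds hold for $w=u_j$ as well.

\emph{Step 2: fractional signs.}
Let $\rho=4C_1\sqrt L$. For $\alpha\in[-\rho,\rho]^n$, put
\[
\psi_\sigma=\phi_\sigma+\sum_l\gamma_{\sigma l}\alpha_lu_l,\qquad y=-\frac1n\sum_l\alpha_lu_l,\qquad \xi_\omega=\kappa D\psi_\sigma(\omega)\quad(\omega\in\sigma).
\]
Then $\dv_j\psi_\sigma=z_j+\alpha_ju_j+y$ and $\|y\|_\infty=O(1/L)$. By Lemma~\ref{lem:flow}(b), we can choose $c_0$ and $C_2$ so that
\begin{equation}\label{eq:small}
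\|\phi_\sigma\|_\infty+\sum_l|\gamma_{\sigma l}\alpha_l|\,\|u_l\|_\infty\le16c_0+\frac{4CC_1}{C_2}\le\frac1{600}.
\end{equation}
In particular, $|\xi_\omega|\le1$. Define
\[
E_j(w,\alpha)=w(A_j(\xi))-\ip w{\one+z_j+\alpha_ju_j+y}.
\]
By~\eqref{eq:affine}, this equals $w(A_j(0))-\ip w\one+\dv_j\big([w,\psi_\sigma]_\sigma-\ip w{\psi_\sigma}\big)$. Expand $\psi_\sigma$ on each of the four arcs at $j$, and use~\eqref{eq:sample} and~\eqref{eq:small}. We get $|E_j(w,\alpha)|\le2C_1\nu(w)$, simultaneously for all $\alpha\in[-\rho,\rho]^n$.

Hence the affine map $\alpha\mapsto(-E_j(u_j,\alpha))_{j\in N}$ sends $[-\rho,\rho]^n$ into itself, and so it has a fixed point. At this point the fractional error is $\Delta_j(w)=\alpha_j\ip w{u_j}+E_j(w,\alpha)$. For $w\in W$, its absolute value is at most $\rho\|w\|+2C_1\nu(w)\le6C_1\nu(w)$. If $j$ is active, the fixed-point equation gives $\Delta_j(t_j)=0$. If not, then $|\Delta_j(t_j)|\le6C_1\nu(t_j)=O(L^2\|t_j\|_\infty)$.

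\emph{Step 3: integral signs.}
On each arc $\sigma=(j,j')$, apply Lemma~\ref{lem:gs} to the vectors
\[
q_\omega=\frac1{\sqrt3}\Big(\mathbf e_\omega,\ \frac{Dt_j(\omega)}{4\|t_j\|_\infty},\ \frac{Dt_{j'}(\omega)}{4\|t_{j'}\|_\infty}\Big),
\]
where the $\mathbf e_\omega$ are the standard basis vectors of $\mathbb R^\sigma$ and $0/0=0$. W.h.p., this changes the $t_j$-value of $A_j$ by $O(\sqrt L\|t_j\|_\infty)$, and likewise for $j'$. For each $w\in W$, w.h.p.\ it changes the $w$-values by $O\big((L\sum_{\omega\in\sigma}Dw(\omega)^2)^{1/2}\big)$. This is $O(\nu(w))$, since
\[
\sum_{\omega\in\sigma}Dw(\omega)^2=\frac2\kappa[w,Pw]_\sigma\le2\|w\|^2+8C_1\|w\|_\infty\nu(w)=O(\nu(w)^2/L).
\]
Every agent lies on four arcs, so a union bound finishes the proof.
\end{proof}

\subsection{Bounding the Envy}

We apply Lemma~\ref{lem:round} with $t_j$ equal to a clipped version of $f_j$. The clipping ensures that, if $t_j$ is large on agent $i$'s scale, then it is large on many cells, and the margin $S_{ij}$ pays for its error.

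\begin{theorem}\label{thm:ef}
Every LSA instance with nonnegative additive valuations has a complete allocation that is envy-free up to $O(\log^2n)$ goods. Such an allocation can be found in expected polynomial time.
\end{theorem}
\begin{proof}
Let $k=\lceil C_4L^2\rceil$ and $K=\lceil\Lambda^2L^3\rceil$, where the constants $\Lambda\ge1$ and $C_4$ are chosen below, in this order. Let $X_i$ consist of agent $i$'s $kn$ most valuable cells, let $\tau_i$ be her least value on $X_i$, and put $v_i'=\min\{v_i,\tau_i\}$. Apply Lemma~\ref{lem:menu} to the $v_i'$. If $Pv_i'=0$, then $v_i'$ is constant on bundles, and we use in its place any valuation with nonzero projection.

Let $T_j$ consist of the $Kn$ cells with the largest $|f_j|$, and let $\theta_j$ be the least value of $|f_j|$ on $T_j$. Let $t_j$ be $f_j$ clipped to $[-\theta_j,\theta_j]$. Apply Lemma~\ref{lem:round} with
\[
\varepsilon=\frac{c_0}{8L},\qquad z_j=\varepsilon\Big(g_j-\frac1n\sum_lg_l\Big),\qquad W=\{f_i-t_j:i,j\in N\}\cup\{\one_{X_i}:i\in N\}.
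\]
The resulting allocation satisfies
\begin{equation}\label{eq:envy}
f_i(A_j)-f_i(A_i)=-\varepsilon S_{ij}+\Delta_j(f_i)-\Delta_i(f_i).
\end{equation}

Fix $i$ and $j$, possibly equal, and let $H=\max\{\mu_i,\theta_j\}$. We have $\|f_i-t_j\|_\infty\le2H$. Outside $T_j$, we have $t_j=f_j$ and the denominator in~\eqref{eq:margin} is at most $H$. Therefore $\|f_i-t_j\|^2\le4HS_{ij}+4H^2K$. Writing $f_i=(f_i-t_j)+t_j$ and using the AM--GM inequality, we obtain
\[
|\Delta_j(f_i)|\le C_0\Big(2\sqrt{LHS_{ij}}+2H\sqrt{LK}+2LH+L^2H\Big)\le\frac\varepsilon2S_{ij}+C_3\Lambda L^2H,
\]
where $C_3$ depends only on $c_0$ and $C_0$. Set $\Lambda=\max\{1,256C_3/c_0\}$.

If $\theta_j>2\mu_i$, then $H=\theta_j$ and $|f_i-f_j|\ge|f_j|/2$ on $T_j$. By~\eqref{eq:margin}, $S_{ij}\ge KH/16$, and hence $\varepsilon S_{ij}/2\ge C_3\Lambda L^2H$. Otherwise, $H\le2\mu_i$. In both cases,
\[
|\Delta_j(f_i)|\le\varepsilon S_{ij}+2C_3\Lambda L^2\mu_i .
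\]
Since $S_{ii}=0$, the quantity in~\eqref{eq:envy} is at most $4C_3\Lambda L^2\mu_i$. Divide by $\lambda_i$, use~\eqref{eq:centre} and $\mu_i\le2\lambda_i\tau_i$, and set $C_4=32C_3\Lambda$. This gives
\[
v_i'(A_j)-v_i'(A_i)\le8C_3\Lambda L^2\tau_i\le k\tau_i/4 ,
\]
which also holds trivially when $Pv_i'=0$.

Since $\|z_j+y\|_\infty\le1/2$, we have $\ip{\one_{X_i}}{\one+z_j+y}\in[k/2,3k/2]$. Also $\nu(\one_{X_i})=\sqrt{Lk}+L=o(k)$. Thus $k/4\le|A_j\cap X_i|\le2k$, and
\[
v_i(A_j\setminus X_i)=v_i'(A_j)-\tau_i|A_j\cap X_i|\le v_i'(A_i)\le v_i(A_i).
\]
So the allocation is envy-free up to $2k$ goods.

Finally, we consider the running time. The flows and the affine fixed point in Lemma~\ref{lem:round} are found by linear programming. The $g_i$ solve convex programs, and $\cosh''\ge1$ gives $\ip{f_i}{g_i-g}\ge\frac12\|g_i-g\|^2$ for all $g\in\mathcal G$. Since $\mu_i\le2n^2$, the ellipsoid method finds each $g_i$ to accuracy $n^{-10}$ in polynomial time. Using these approximations adds $o(1)$ to the bound on~\eqref{eq:envy}, which the constants absorb because $\mu_i\ge1$. Each trial succeeds with probability $1-o(1)$, and its output can be checked.
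\end{proof}

\section{Proportionality up to a Constant Number of Goods}\label{sec:prop}

For now, assume that all values lie in $[0,1]$. Put $w_i=Pv_i$, so that $\|w_i\|_\infty\le2$ and $\|w_i\|\le\sqrt n$. By~\eqref{eq:centre}, our aim is to achieve $w_i(A_i)\ge-C$ for every $i$.

Call agent $i$ \emph{dense} if $\|w_i\|\ge L^2$, and \emph{sparse} otherwise. Dense agents have enough valuable switches to cancel their random errors. Sparse agents may not, but for them even a long piece of a random bundle has bounded value, so they can share such pieces as if they were single goods. We first describe a square that supports both operations.

\subsection{The Starting Square}

Let $h=\lfloor n/2\rfloor$, and index $2h$ rows and $2h$ columns by $\mathbb Z_h\times\{0,1\}$. For $a,b\in\mathbb Z_h$, define the \emph{strands}
\begin{align*}
B_a^+&=\{((x,0),(x+a,0)),\ ((x+a,1),(x,1)):x\in\mathbb Z_h\},\\
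B_b^-&=\{((x,0),(x+b,1)),\ ((x+b,1),(x,0)):x\in\mathbb Z_h\}.
\end{align*}
They form a Latin square of order $2h$. The union $B_a^+\cup B_b^-$ splits into the switches $I(a,b,x)$, $x\in\mathbb Z_h$, with rows $(x,0),(x+a+b,1)$ and columns $(x+a,0),(x+b,1)$.

If $n$ is odd, we enlarge the square as follows. Let $q=\lfloor h/2\rfloor$. For $0\le t<q$ and $t'=q-1-t$, mark the cells
\[
((t,0),(t',0)),\quad((t+1,1),(t',1)),\quad((t+q,0),(t'+q,1)),\quad((t+q+1,1),(t'+q,0)).
\]
They lie in distinct rows and columns. They also lie in distinct strands, because the indices $t'-t$ and $t+1-t'$ run over $2q$ consecutive integers. Move the symbol of each marked cell to a new column in the same row, and put a new symbol in its place. The $4q\ge n-3$ marked rows form a Latin rectangle, which extends to a Latin square of order $n$ by Hall's theorem~\cite{Hall}. Let $B^*$ be the bundle of the new symbol, and continue to call the other bundles strands. Call an original cell \emph{lost} if it is marked or lies in an unmarked row. Each original strand has at most three lost cells and keeps all its other cells. If $n$ is even, no cell is lost and $B^*=\emptyset$.

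Arrange the strands in the cyclic order $B_0^+,B_0^-,B_1^+,B_1^-,\dots$. Let $\ell=\lceil L^7\rceil$. A \emph{class} is a set of between $\ell$ and $2\ell$ consecutive strands, which we identify with their union.

\begin{lemma}\label{lem:cores}
For every class $H$ with $s$ strands, there are disjoint sets of rows, called \emph{cores}, that have at most $n^{0.7}$ rows each, cover all but $n^{0.4}$ rows, and have the following property. For each core, choose any bijection from $s$ agents to the strands of $H$. Then $H$ can be divided into $s$ bundles so that, on each core, every agent holds the cells of her chosen strand.
\end{lemma}
\begin{proof}
The indices of the strands lie in $a_0+\{0,\dots,\ell\}$ for some $a_0$. Give row $(x,0)$ the coordinate $x$, and row $(x,1)$ the coordinate $x-2a_0$. The rows of any switch $I(a,b,x)$ within $H$ then have coordinates at distance at most $2\ell$. Delete $O(n^{1/3})$ coordinates, including those of all lost cells of these strands, so that the rest of $\mathbb Z_h$ consists of intervals of length at most $n^{2/3}$. Shorten each interval by $12\ell^2$ at both ends. The rows with coordinates in a shortened interval form a core, and the size bounds follow.

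Start with one whole strand per agent. Suppose that every agent follows a single strand on a subinterval $J$ of one of the intervals. For given $a,b$, exchange all switches $I(a,b,x)$ whose two rows have coordinates in $J$. This preserves feasibility and changes nothing outside $J$. On $J$ shortened by $2\ell$ at both ends, it swaps the holders of $B_a^+$ and $B_b^-$. Any transposition of two strands of the same sign is a product of three such swaps. Hence any permutation needs at most $6\ell$ swaps, and can be realized on the core.
\end{proof}

Fix the cores of every class, and then relabel the square randomly.

\subsection{Sparse Agents}

\begin{lemma}\label{lem:average}
Let $w\in Z$, and let $H$ be the image of a fixed union of $s$ disjoint bundles under a random relabelling. Then $|w(H)|\le C\sqrt{sL}\,\nu(w)$ with probability $1-O(n^{-18})$.
\end{lemma}
\begin{proof}
Expose the row permutation first. For each original column $y$, let $R_y$ be the image of the $s$ rows in which the union meets $y$. It is a uniformly random $s$-set. Put $\Phi(y,c)=\sum_{r\in R_y}w(r,c)$ and $V_c=\frac1n\sum_rw(r,c)^2$. We claim that w.h.p.
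\begin{equation}\label{eq:self}
\Phi(y,c)^2\le CL\Big(\sum_{r\in R_y}w(r,c)^2+sV_c\Big).
\end{equation}
We use Bernstein's inequality, which is valid for sampling without replacement~\cite{Hoeffding}. At most $nL/s$ rows have $w(r,c)^2>sV_c/L$, so w.h.p.\ $R_y$ contains $O(L)$ of them. By Cauchy--Schwarz, the square of their contribution is $O(L\sum_{r\in R_y}w(r,c)^2)$. Since column $c$ sums to zero, the expected contribution of the other rows has absolute value at most $\sqrt{LsV_c}$. W.h.p.\ their contribution differs from its expectation by $O(\sqrt{LsV_c}+L\sqrt{sV_c/L})$. This proves~\eqref{eq:self}.

Suppose that~\eqref{eq:self} holds for all $y,c$. Each row lies in exactly $s$ of the sets $R_y$, so $\|\Phi\|^2\le CLs\|w\|^2$. Also $\|\Phi\|_\infty^2\le CLs\|w\|_\infty^2$, and $\Phi$ has sum zero. Under the column permutation, $w(H)$ is the $\Phi$-value of a uniformly random bundle. Now apply~\eqref{eq:sample}.
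\end{proof}

\begin{lemma}\label{lem:sparse}
With probability $1-O(n^{-10})$, the following hold for every class $H$, say with $s$ strands.
\begin{enumerate}
\item[(a)] Every sparse agent $i$ has $w_i(H)/s\ge-1$.
\item[(b)] Any $s$ sparse agents can divide $H$ into bundles with $w_i(A_i)\ge-C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $H$ and a sparse agent $i$, and write $w=w_i$. We take a union bound over these choices and over the pieces below. Since $\nu(w)=O(L^{5/2})$, Lemma~\ref{lem:average} gives $|w(H)|/s=O(L^3/\sqrt\ell)=o(1)$. This proves (a).

A \emph{piece} is the part of a strand of $H$ in one core. Let $H_0$ be the part of $H$ outside the cores. We show that $|w(B)|=O(1)$ for every piece $B$ and for every matching $B\subseteq H_0$.

Call a cell \emph{big} if $|w(e)|>n^{-0.1}$. There are at most $L^4n^{1.2}$ big cells. The image of a fixed set of at most $n^{0.7}$ cells therefore contains a matching of $300$ big cells with probability at most $(n^{0.7}\cdot2L^4n^{-0.8})^{300}\le n^{-20}$. This applies to each piece and to $H_0$, so big cells contribute $O(1)$.

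Let $w'$ be $w$ with the big cells set to zero. On a relabelled matching with $p\le n^{0.7}$ cells, Lemma~\ref{lem:sample} shows that the sums of $w'$ and of $|w'|$ are w.h.p.\ within $O(Ln^{-0.1})$ of their means. As $w$ has sum zero, the first mean has absolute value at most $2pL^4n^{-0.8}=o(1)$. This handles the pieces. The second mean is at most $pL^2/\sqrt n$. Since $H_0$ is a union of at most $2\ell$ matchings with $p\le n^{0.4}$, we get $\sum_{e\in H_0}|w'(e)|=o(1)$. This handles all matchings in $H_0$ at once.

Now regard the pieces as goods and the cores as categories. Add a constant to the value of every piece to make it nonnegative, and apply Lemma~\ref{lem:bb}. Each agent $i$ receives pieces of total $w_i$-value at least $w_i(H\setminus H_0)/s-O(1)\ge-O(1)$. Lemma~\ref{lem:cores} turns this assignment into bundles. The remaining cells of each bundle form a matching in $H_0$ and change its value by $O(1)$.
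\end{proof}

\subsection{Dense Agents}

For a dense agent $i$, put $u_i=w_i/\|w_i\|$. Then $\|u_i\|_\infty\le2/\|w_i\|\le2/L^2$ and $\nu(u_i)\le2\sqrt L$.

\begin{lemma}\label{lem:dense}
With probability $1-O(n^{-10})$, we have $|u_i(B)|\le C\sqrt L$ for every dense agent $i$ and every bundle $B$ of the starting square, and the following holds. Take any $d\ge1$ dense agents, and let $\bar u$ be the mean of their functions $u_i$. Let $V$ be a set of $d$ strands with $\bar u(V)\ge-d/\sqrt n$. If $d\ge2$, assume that neither sign occurs in $V$ more than twice as often as the other. Then these agents can divide $V$ into bundles with $w_i(A_i)\ge-C$.
\end{lemma}
\begin{proof}
Let $m=\lfloor h/100\rfloor$. For $a,b\in\mathbb Z_h$ and an interval $J\subseteq\mathbb Z_h$ of length $m$, the switches $I(a,b,x)$ with $x\in J$ that contain no lost cell form a batch. There are $O(n^3)$ such batches. With the stated probability, \eqref{eq:sample} holds for all of them, for all bundles of the starting square, and for all $w\in\{u_i,u_i-u_j\}$ and $z=u_i$ with $i,j$ dense. Assume this event. The case $d=1$ is immediate, so let $d\ge2$.

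\emph{Step 1: a graph on $V$.}
Split $V$ by sign into $V_1,V_2$ with $|V_1|\le|V_2|$. On $V_1$, take the graph $G$ of Lemma~\ref{lem:flow}, or a path if $V_1$ is too small for that lemma. Choose a surjection $V_2\to V_1$ that is at most two-to-one. Join each strand of $V_2$ to its image and to the $G$-neighbours of its image. This bipartite graph has degree at most $10$. Any demands $b$ with sum zero can be routed in it with flow $O(\|b\|_\infty)$ per edge: move the demands of $V_2$ to their images, route in $G$, and replace each edge of $G$ by a path of length two.

Choose cell-disjoint batches for the edges greedily. An edge has at most $18$ adjacent edges, and each of their batches excludes at most $4m$ starting points for $J$. Since $72m<h$, a choice is always available.

\emph{Step 2: assigning the agents.}
With all signs $\xi_\omega=0$, we have $d$ fractional bundles whose sum is $V$. By~\eqref{eq:affine} and~\eqref{eq:sample}, each has $u_i$-value $O(\sqrt L)$ in absolute value, for every $i$. Assign them to the agents, and let $x_i$ be the $u_i$-value of agent $i$'s fractional bundle. The mean of $\sum_ix_i$ over the $d$ cyclic shifts of an assignment is $\bar u(V)$. So we can choose the assignment so that the mean $\bar x$ of the $x_i$ is at least $-1/\sqrt n$. Take a flow of size $O(\sqrt L)$ per edge that would bring every $x_i$ to $\bar x$.

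\emph{Step 3: realizing the flow.}
Suppose that the flow sends $F\ge0$ from $j$ to $i$ along an edge with batch $\sigma$. Set $\xi_\omega=\pm s\kappa_\sigma Du_i(\omega)$ on $\sigma$, with the sign in favour of $i$ and with $s\ge0$ chosen below. Then $i$ gains $sG_i$ in $u_i$-value and $j$ loses $sG_j$ in $u_j$-value, where $G_i=[u_i,u_i]_\sigma\ge1/2$ and $G_j=[u_j,u_i]_\sigma$. Put $\beta=2/\min\{\|w_i\|,\|w_j\|\}$ and $\delta=\|u_i-u_j\|$. Since $\ip{u_i-u_j}{u_i}=\delta^2/2$, we get from~\eqref{eq:sample} that
\[
G_i-G_j\ge\delta^2/2-C_1\beta\big(\sqrt L\,\delta+2L\beta\big)\ge-\eta,\qquad\text{where }\eta=CL\beta^2 .
\]
If $\|w_j\|\le\|w_i\|$, take $s=F/G_i$. Then $i$ gains $F$ and $j$ loses at most $F+2F\eta$. Otherwise, take $s=F/(G_i+\eta)$. Then $j$ loses at most $F$ and $i$ gains at least $F-2F\eta$. In both cases $|\xi_\omega|=O(F\beta)\le1$, and only the agent with the smaller norm falls short. Measured by her own function $w_i$ or $w_j$, the shortfall is at most $2F\eta\cdot2/\beta=O(L^{3/2}\beta)=O(1)$. Every agent $i$ thus has fractional $w_i$-value at least $\bar x\|w_i\|-O(1)\ge-O(1)$.

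Finally, on each batch, keep the values of its two agents fixed and move to a vertex of the resulting slice of $[-1,1]^\sigma$. At most two signs remain fractional. Rounding them arbitrarily costs each agent $O(1)$.
\end{proof}

\subsection{Combining the Two Groups}

\begin{theorem}\label{thm:prop}
There is an absolute constant $k$ such that every LSA instance with nonnegative additive valuations has a complete PROP$k$ allocation. Such an allocation can be found in expected polynomial time.
\end{theorem}
\begin{proof}
First let all values lie in $[0,1]$. If $n$ is odd, give $B^*$ to an agent $i^*$ fixed in advance. The random variable $w_{i^*}(B^*)$ has mean zero and is at most $n$, so it is at least $-1$ with probability at least $1/(n+1)$. Hence, with probability at least $1/(2n)$, this event and the conclusions of Lemmas~\ref{lem:sparse} and~\ref{lem:dense} all hold. Let $d$ of the remaining $2h$ agents be dense, and let $\bar u$ be the mean of their $u_i$ (zero if $d=0$). Note that $\bar u(\Omega)=0$.

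Suppose that at least $\ell$ remaining agents are sparse. The mean of $\bar u(V)$ over all cyclic intervals $V$ of $d$ strands is $-\frac d{2h}\bar u(B^*)\ge-d/\sqrt n$. Choose an interval whose value is at least this mean, and apply Lemma~\ref{lem:dense} to it if $d\ge1$. Split the complementary interval into classes and apply Lemma~\ref{lem:sparse}(b).

Suppose instead that fewer than $\ell$ remaining agents are sparse. Offer them disjoint classes, and let each take her best strand from her class. By Lemma~\ref{lem:sparse}(a), its $w_i$-value is at least $-1$. The set $V$ of all strands not taken has $\bar u(V)\ge-C\ell\sqrt L\ge-d/\sqrt n$, so Lemma~\ref{lem:dense} applies. In both cases, $v_i(A_i)\ge v_i(\Omega)/n-C$ for all $i$.

For general valuations, let $X_i$ consist of agent $i$'s $2n$ most valuable cells, let $\tau_i$ be her least value on $X_i$, and put $v_i'=\min\{v_i,\tau_i\}$. After scaling, the above gives an allocation with $v_i'(A_i)\ge v_i'(\Omega)/n-C\tau_i$. The excess $v_i''=v_i-v_i'$ is nonnegative and supported on $X_i$. Let $x_1\ge x_2\ge\cdots$ be its values on $X_i\setminus A_i$, which has between $n$ and $2n$ cells. Then
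\[
v_i''(\Omega)/n\le v_i''(A_i)+\big(x_1+(2n-1)x_2\big)/n\le v_i''(A_i)+x_1+x_2 .
\]
For $k=\max\{2,\lceil C\rceil\}$, the best $k$ cells of $X_i\setminus A_i$ are worth at least $C\tau_i+x_1+x_2$. So the allocation is PROP$k$.

Each trial takes polynomial time, succeeds with probability at least $1/(2n)$, and can be checked.
\end{proof}

\section{NP-completeness}\label{sec:np}

A variant of Example~\ref{ex} settles the three ``up to one good'' problems with a single reduction.

\begin{theorem}\label{thm:np}
For each of EF1, PROP1, and EQ1, deciding whether an LSA instance has a complete allocation with that property is strongly NP-complete, even for identical valuations.
\end{theorem}
\begin{proof}
Membership in NP is clear. We reduce from the strongly NP-complete problem 3-Partition~\cite{GJ}. Its input consists of integers $a_1,\dots,a_{3m}$ strictly between $T/4$ and $T/2$, with sum $mT$. The question is whether they can be split into $m$ sets of sum $T$. Let $n=mT+7m+1$, and give all agents the valuation
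\[
v(r,c)=\begin{cases}
T&\text{if exactly one of $r=1$ and $c\le m$ holds},\\
a_t&\text{if $(r,c)=(1+t,m+t)$ with $t\in[3m]$},\\
0&\text{otherwise}.
\end{cases}
\]
In a complete allocation, call the $m$ owners of $(1,1),\dots,(1,m)$ \emph{poor}. A poor agent holds $m-1$ cells of value $T$, and every other agent holds $m+1$. The proportional share is $(m+1)T-mT/n$, which lies strictly between $(m+1)T-1$ and $(m+1)T$.

All values are integers and at most $T$. Hence each of EF1, PROP1, and EQ1 forces every poor agent to have utility at least $mT$. Each poor agent must then obtain at least $T$ from the cells with values $a_t$, and therefore exactly $T$. This solves the 3-Partition instance.

Conversely, given a solution, assign to agent $i\in[m]$ the cell $(1,i)$ and the cells of the $i$th set. This partial allocation uses $3m+1$ rows and $4m$ columns, so Lemma~\ref{lem:extend} completes it. Poor agents get $mT$ and all others get $(m+1)T$. Each of the latter holds a cell of value $T$, so the allocation is EF1, PROP1, and EQ1.
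\end{proof}

\section{Concluding Remarks and Future Work}

For nonnegative additive valuations, the Latin square constraint can rule out fairness up to one good, but it costs only a constant number of goods for proportionality and $O(\log^2n)$ goods for envy-freeness.

We have not determined the optimal bound for envy. Our lower bound is two, and the main open question is whether a constant suffices. In our proof, one logarithmic factor comes from concentration. The other is lost both in the entries of the menu $\mathcal G$ and in the routing of Lemma~\ref{lem:flow}(b). It also remains open whether a complete PROP2 allocation always exists, and whether a single allocation can meet the guarantees of Theorems~\ref{thm:ef} and~\ref{thm:prop} together.

\end{document}
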